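# Full Law Identification in Graphical Models of Missing Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are missing not at random, valid inference depends on assumptions about the missingness process, and these are often expressed by a graph. Nabi, Bhattacharya and Shpitser (2020) showed that the full law of such a model, with or without unmeasured confounders, is identified exactly when no variable is joined to its own missingness indicator by a collider path. We give a short, elementary proof. Soundness follows from the chain rule and a cancellation in an alternating product. Completeness follows from a single parity construction that serves every path. The proof uses no expansion of odds ratios, no enumeration of path shapes and no parameter counting. It gives an explicit identifying functional on arbitrary state spaces, with no condition on the support of the target law.

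## 1. Introduction

Whether a value is recorded in a survey or a health database often depends on other values that were not recorded. The data then do not determine the distribution of interest without further assumptions. Graphs are a convenient language for these assumptions (Mohan et al., 2013), and it is natural to ask which graphs allow the joint law of the variables and their missingness indicators to be recovered. Nabi et al. (2020) answered this question: the only obstruction is a *colluding path*.

Their proof of soundness embeds the graphical model in the itemwise conditionally independent nonresponse (ICIN) model (Shpitser, 2016; Sadinle and Reiter, 2017). Following Malinsky et al. (2022), it then expands the odds ratio parameterization of Chen (2007) into interactions of all orders and examines their symmetries. Their proof of completeness counts the parameters of binary nested Markov models for four shapes of path and two projected graphs. It relies on the parameterization of Evans and Richardson (2014) and the dimension theorem of Evans (2018).

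Other work treats parts of the result. Phung et al. (2025) point out that the odds ratio argument is not constructive, and give a pattern mixture recursion for strictly positive full laws, which they extend to some violations of positivity. Bhattacharya et al. (2019) give an explicit counterexample for the colluder. Mohan and Pearl (2014) treat collider paths whose interior contains no missingness indicator, and Saki and Faghihi (2026, Lemma 4) give a positive parity construction for those paths. Karvanen (2026) obtains counterexamples for certain paths by extending smaller ones. These last three works concern the target law and do not cover every colluding path.

We prove the whole theorem from three observations.

1. Without colluding paths, no factor in the chain rule for the missingness mechanism involves both a variable and its own indicator.
2. An alternating product over missingness patterns therefore cancels every factor that involves a missing value.
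3. With a colluding path, there is a law that stays in the model when one variable is flipped wherever it is missing.

The tools are borrowed. The first observation uses the ordered local Markov property (Richardson, 2003), which we reprove in the form needed. The alternating product is the one in the Möbius inversion proof of the Hammersley–Clifford theorem (Grimmett, 1973), and it is a closed form for the interaction terms of Malinsky et al. (2022). The recursion over patterns is a version of that of Sadinle and Reiter (2017). Parity models are standard in non-identification proofs (Shpitser and Pearl, 2006). The one closest to ours is that of Saki and Faghihi (2026), who also use the same devices for passing values through hidden vertices and for enlarging state spaces.

The simplification comes from two choices. We apply the alternating product to the chain rule factors, which bypasses the ICIN model. We also let the two counterexample laws differ only in a value that is never seen, so the types of the vertices on the path play no role.

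## 2. Preliminaries

An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle. A directed acyclic graph (DAG) is an ADMG without bidirected edges. Paths have distinct vertices. An interior vertex of a path is a *collider* if both of its path edges have an arrowhead at it. A *collider path* is a path whose interior vertices are all colliders, so a single edge qualifies.

A path is *m-connecting* given a set $S$ if its interior non-colliders lie outside $S$ and each collider is in $S$ or has a descendant in $S$. A law is *globally Markov* for an ADMG $\mathcal G$ if, for disjoint vertex sets $S_1,S_2,S$, we have $S_1\perp\!\!\!\perp S_2\mid S$ whenever no path between $S_1$ and $S_2$ is m-connecting given $S$.

Let $\mathcal H$ be a DAG with hidden vertices, whose state spaces are unrestricted. Its *latent projection* $\mathcal G$ is an ADMG on the other vertices. It has the edge $a\to b$ when $\mathcal H$ has a path $a\to\cdots\to b$ with hidden interior. It has the edge $a\leftrightarrow b$ when $\mathcal H$ has a path $a\leftarrow\cdots\leftarrow u\to\cdots\to b$ with hidden interior. Every ADMG is such a projection, as one sees by replacing each bidirected edge with a hidden common parent.

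There are three usual meanings of "Markov relative to $\mathcal G$", and they are ordered as follows (Richardson, 2003; Richardson et al., 2023):

$$
\{\text{margins of laws factorizing over }\mathcal H\}\subseteq\{\text{nested Markov laws}\}\subseteq\{\text{globally Markov laws}\}. \tag{1}
$$

We prove soundness for the largest class and build counterexamples in the smallest. Nothing else about nested Markov models is needed.

## 3. Missing Data Models

Let $O$ be the always observed variables and $X^{(1)}=(X^{(1)}_1,\dots,X^{(1)}_K)$ the variables subject to missingness. Each takes at least two values, and the state spaces are otherwise arbitrary. The proxy $X_i$ equals $X_i^{(1)}$ when the indicator $R_i$ is $1$, and equals "?" when $R_i$ is $0$.

Write $Z=(O,X^{(1)})$, and let $x_i$ denote a value of $X_i^{(1)}$. The *full law* is the law of $V=(Z,R)$, the *target law* is that of $Z$, and the *observed law* is that of $(O,R,X)$. The *missingness mechanism* is $p(r\mid z)$.

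A *missing data ADMG* is an ADMG on $V$ with no directed edge from $R$ into $Z$. We leave the proxies out of the graph, as they are childless and deterministic. A *colluding path* is a collider path between some $X_i^{(1)}$ and its own indicator $R_i$.

As in Nabi et al. (2020), we assume *positivity*: for some $\delta>0$, almost surely $p(r\mid Z)>\delta$ for all $r$.

### 3.1 Identification in Missing Data Models

The full law is *identified* in a model if any two laws in the model with the same observed law are equal.

Let $M=\{i:R_i=0\}$ be the missingness pattern. For $A\subseteq\{1,\dots,K\}$, let $Z_{-A}$ be $Z$ without the variables $X_i^{(1)}$, $i\in A$. This is the part of $Z$ seen when $M=A$. Put

$$
\pi_A(z)=p(M=A\mid z),\qquad \rho_A=\pi_A/\pi_\emptyset .
$$

**Remark 1.** Conditioning on $Z$ shows that, for bounded measurable $g$,

$$
E\big[g(Z)\,\mathbb 1\{M=A\}\big]=E\big[g(Z)\,\rho_A(Z)\,\mathbb 1\{M=\emptyset\}\big]. \tag{2}
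$$

The right side is an integral against the complete case measure $p(Z\in\cdot\,,M=\emptyset)$, which is observed. So it suffices to identify the odds $\rho_A$. By positivity, this measure has the same null sets as the target law. Hence "almost every $z$" has the same meaning for all full laws that share an observed law.

Section 4 illustrates the argument. Sections 5 and 6 state the results for DAGs and ADMGs, and the Appendix contains all the proofs.

## 4. Avoiding the Detours in Current Proofs

**Scenario 1.** Nabi et al. (2020) study a model that defeats earlier identification algorithms. Its mechanism is

$$
p(r\mid z)=p(r_3\mid x_1,x_2)\;p(r_2\mid r_3,x_1)\;p(r_1\mid r_2,x_3).
$$

Consider the ratio $\pi_{\{2,3\}}\pi_\emptyset/(\pi_{\{2\}}\pi_{\{3\}})$. The first factor cancels from it because that factor omits $r_2$. The third cancels because it omits $r_3$. The second involves both indicators, and so, in the absence of colluding paths, it involves neither $x_2$ nor $x_3$. The ratio thus depends only on what is seen when $M=\{2,3\}$.

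**Scenario 2.** The ICIN model keeps only the statements $R_i\perp\!\!\!\perp X_i^{(1)}\mid V\setminus\{R_i,X_i^{(1)}\}$, and passing to it loses information. Suppose that $K=2$ and $X_1^{(1)}=X_2^{(1)}=Y$ is binary, so that these statements hold trivially. Let $R$ be uniform, and let $Y$ be a fair bit given each $r\ne(0,0)$. We may set $p(Y=1\mid R=(0,0))$ to $1/3$ or to $2/3$. Both choices satisfy positivity and give the same observed law.

A proof through the ICIN statements alone therefore needs an extra condition on the support of $Z$. Working with the factors removes that need.

**Scenario 3.** Take the colluder $X_1^{(1)}\to R_2\leftarrow R_1$. Let $X_1^{(1)},X_2^{(1)},R_1$ be independent fair bits, and let $N$ be an independent biased bit. Writing $\oplus$ for addition modulo two, set

$$
R_2=X_1^{(1)}\oplus N\oplus t(1-R_1),\qquad t\in\{0,1\}.
$$

Changing $t$ has the same effect on the law as flipping $X_1^{(1)}$ whenever it is missing. This alters the full law and leaves the observed law as it was.

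## 5. Full Law Identification in DAGs

Call a mechanism *pair-free* if, for almost every $z$ and all $r$, it equals a finite product $\prod_k f_k(z,r)$ of positive measurable functions, none of which has both $x_i$ and $r_i$ among its arguments for any $i$.

For $A\neq\emptyset$ define

$$
\theta_A=\prod_{B\subseteq A}\pi_B^{\,(-1)^{|A\setminus B|}},\qquad
w_A=\prod_{B\subsetneq A}\rho_B^{\,(-1)^{|A\setminus B|+1}}. \tag{3}
$$

Define also two measures on the values of $Z_{-A}$:

$$
\mu_A(S)=p(Z_{-A}\in S,\,M=A),\qquad
\nu_A(S)=E\big[w_A(Z)\,\mathbb 1\{Z_{-A}\in S,\,M=\emptyset\}\big].
$$

Both are finite, because positivity bounds $w_A$.

**Lemma 1.** *The full law is identified in the class of all laws that satisfy positivity and have a pair-free mechanism. It is given by (2) and the recursion*

$$
\rho_\emptyset=1,\qquad \rho_A(z)=w_A(z)\,\frac{d\mu_A}{d\nu_A}(z_{-A}). \tag{4}
$$

For discrete variables, the derivative in (4) is simply $p(z_{-A},M=A)\big/\sum_{x_A}w_A(z)\,p(z,M=\emptyset)$.

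Nabi et al. (2020) state their functional in the odds ratio form

$$
p(r\mid z)\ \propto\ \prod_{k=1}^K p(r_k\mid R_{-k}=1,z)\ \prod_{k=2}^K \mathrm{OR}_k(r,z), \tag{5}
$$

normalized over $r$, where

$$
\mathrm{OR}_k(r,z)=\frac{p(r_k\mid r_{<k},R_{>k}=1,z)}{p(R_k=1\mid r_{<k},R_{>k}=1,z)}\cdot\frac{p(R_k=1\mid R_{-k}=1,z)}{p(r_k\mid R_{-k}=1,z)} .
$$

Here $R_{-k}$ denotes the indicators other than $R_k$. We recover this form too.

In a DAG the mechanism is $\prod_k p(r_k\mid \mathrm{pa}(R_k))$. A factor can involve a pair only through a *self-censoring edge* $X_i^{(1)}\to R_i$ or a *colluder* $X_i^{(1)}\to R_k\leftarrow R_i$. This explains the criterion below.

**Theorem 1** (Nabi et al., 2020, Theorems 1 and 2). *Under positivity, the full law is identified in the model of a missing data DAG if and only if the DAG has no self-censoring edge and no colluder. In that case the mechanism is given by (5), every factor of which is identified.*

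## 6. Full Law Identification with Unmeasured Confounders

With hidden variables, the chain rule takes the place of the DAG factorization.

**Lemma 2.** *If a missing data ADMG has no colluding path, then every globally Markov law that satisfies positivity has a pair-free mechanism.*

For the converse, we stretch Scenario 3 along the path.

**Lemma 3.** *Let $\mathcal G$ be a missing data ADMG with a colluding path, and let $\mathcal H$ be any DAG with latent projection $\mathcal G$. There are two distinct full laws that satisfy positivity, are margins of laws factorizing over $\mathcal H$, and have the same observed law.*

The three lemmas give the main theorem.

**Theorem 2** (Nabi et al., 2020, Theorems 3 and 4). *Let $\mathcal G$ be a missing data ADMG. Take as the model any of the three classes in (1), restricted to laws that satisfy positivity. The full law is identified if and only if $\mathcal G$ has no colluding path. In that case the full law, and hence the target law, is given by (2) and (4). The mechanism is given by (5), every factor of which is identified.*

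## 7. Conclusion

The colluding path criterion comes down to whether a variable and its indicator can share a factor of the mechanism. If they cannot, the odds of each pattern follow from the observed law and the odds of smaller patterns. If a colluding path is present, a missing value can be flipped without leaving the model. Neither direction needs the dimension theory of latent variable models. Our counterexamples concern the full law only, and the argument does not characterize identification of the target law.

## Appendix: Proofs

We prove the lemmas first, then Theorem 2, and obtain Theorem 1 as a special case.

### Proof of Lemma 1

**Step 1: $\theta_A$ is a function of $z_{-A}$.** Substitute the factorization $\prod_kf_k$ into the definition of $\theta_A$, and consider the contribution of one factor $f_k$.

If $f_k$ omits $r_i$ for some $i\in A$, pair each $B\subseteq A\setminus\{i\}$ with $B\cup\{i\}$. The factor has the same value at these two patterns and opposite exponents, so it cancels. Otherwise $f_k$ has every $r_i$ with $i\in A$ among its arguments, and hence no $x_i$ with $i\in A$.

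**Step 2: recursion.** The exponents in $\theta_A$ sum to zero, so each $\pi_B$ there may be replaced by $\rho_B$. This gives $\rho_A=\theta_Aw_A$. Taking $g=\mathbb 1\{Z_{-A}\in S\}$ in (2) and using Step 1, we get

$$
\mu_A(S)=\int_S\theta_A\,d\nu_A .
$$

Thus $\theta_A=d\mu_A/d\nu_A$. This determines $\theta_A(Z_{-A})$ almost surely, because $w_A\pi_\emptyset>0$ makes $\nu_A$ equivalent to the law of $Z_{-A}$. So (4) holds.

The measure $\mu_A$ is observed. The function $w_A$ and the measure $\nu_A$ involve only the complete case measure and the odds $\rho_B$ with $B\subsetneq A$. By induction on $|A|$, every $\rho_A$ is identified, and Remark 1 finishes the proof. ∎

### Proof of Lemma 2

Number the indicators so that $R_j\to R_k$ implies $j<k$. Then $W_k=Z\cup\{R_1,\dots,R_k\}$ contains all ancestors of its members and contains no child of $R_k$. Let $C_k$ consist of $R_k$ and the vertices joined to $R_k$ by a collider path inside $W_k$.

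**Step 1: $p(r_k\mid z,r_{<k})$ depends only on the variables in $C_k$.** Suppose a path from $R_k$ to $W_k\setminus C_k$ is m-connecting given $C_k\setminus\{R_k\}$. Each of its vertices is an endpoint, a collider, or an ancestor of one of these, so the path lies in $W_k$.

Follow it from $R_k$ to the first vertex outside $C_k$. The vertices in between are conditioned on, so they are colliders. That puts the vertex in $C_k$, a contradiction. The global Markov property now gives the claim.

**Step 2: $C_k$ contains no pair $\{X_i^{(1)},R_i\}$.** It suffices to join any two vertices of $C_k$ by a collider path. If one of them is $R_k$, such a path exists by definition.

Otherwise, concatenate their collider paths at $R_k$. Since $R_k$ has no child in $W_k$, the resulting walk has a collider at every interior position. Deleting the stretch between two visits to the same vertex preserves this property, so the walk shortens to a collider path.

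The chain rule $p(r\mid z)=\prod_k p(r_k\mid z,r_{<k})$ is therefore a pair-free factorization. By positivity it holds for all $r$ at almost every $z$, and its factors can be chosen positive everywhere. ∎

### Proof of Lemma 3

Let $X_i^{(1)}=V_0,V_1,\dots,V_n=R_i$ be a colluding path. Choose two values of each variable in $Z$ and call them $0$ and $1$.

Attach an independent fair bit $U_s$ to the edge between $V_{s-1}$ and $V_s$, for $1\le s\le n$, and put $U_0=0$. Let $N$ be a further independent bit with $\Pr(N=1)=1/3$. For $t\in\{0,1\}$ set

$$
V_s=U_s\oplus U_{s+1}\ \ (0\le s\le n-2),\qquad
V_{n-1}=U_{n-1}\oplus N\oplus t(1-U_n),\qquad V_n=U_n. \tag{6}
$$

Let all variables off the path be independent fair bits.

**Step 1: the two laws.** The map $(U_1,\dots,U_n)\mapsto(V_0,\dots,V_{n-2},V_n)$ is a bijection, and the sum $V_0\oplus\cdots\oplus V_{n-1}$ telescopes to $N\oplus t(1-R_i)$. If $d$ is the number of variables in $V$, the full law is therefore

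$$
p_t(v)=2^{1-d}\,\Pr\big(N=v_0\oplus\cdots\oplus v_{n-1}\oplus t(1-r_i)\big). \tag{7}
$$

The laws $p_0$ and $p_1$ differ wherever $r_i=0$. Any two of the probabilities in (7) are within a factor of two, so $p_t(r\mid z)\ge 2^{-K-1}$ and positivity holds.

When $r_i=1$, expression (7) does not depend on $t$. When $r_i=0$, the value $v_0$ is missing, and summing over it gives $2^{1-d}$ for either $t$. Hence the observed laws agree.

**Step 2: both laws arise from $\mathcal H$.** If the path is the single edge $X_i^{(1)}\to R_i$, draw $X_i^{(1)}$ from its marginal under $p_t$, and then draw $R_i$ given $X_i^{(1)}$.

Otherwise use (6), in which each vertex needs only its own noise and the bits on its path edges. The bit on a bidirected edge serves as a hidden common cause. Interior vertices are colliders, so a directed edge can only be $V_0\to V_1$ or $V_n\to V_{n-1}$, with $n\ge2$. Its bit, $U_1=V_0$ or $U_n=V_n$, is the value of its tail, which the head reads.

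In either case, choose for each path edge a path of $\mathcal H$ that projects to it. The bit for that edge starts at the tail, or is drawn at the hidden source, and is copied down the chosen path. A hidden vertex stores one coordinate for each chosen path through it, and unused hidden vertices are constant. Every vertex of $\mathcal H$ is now a function of its parents and independent noise, so the joint law factorizes over $\mathcal H$. ∎

**Remark 2.** The counterexamples can also use the whole of a larger state space. Split the space into two nonempty measurable parts, let the bit select a part, and draw the value from a fixed law on that part. The bit can be read from the value, and the extra draws do not depend on $t$, so the proof still applies.

### Proof of Theorem 2

By (1), Lemmas 2 and 1 give identification when there is no colluding path, and Lemma 3 rules it out when there is one.

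It remains to check the odds ratio form, for an arbitrary numbering of the indicators. Let $A$ be the set of zeros of $r$, and put $A_k=A\cap\{1,\dots,k\}$. Directly from the definitions,

$$
p(r_k\mid R_{-k}=1,z)=\frac{\rho_{A\cap\{k\}}}{1+\rho_{\{k\}}},\qquad
\mathrm{OR}_k(r,z)=\frac{\rho_{A_k}}{\rho_{A_{k-1}}\,\rho_{A\cap\{k\}}}.
$$

So (4) identifies every factor in (5). Their product telescopes to $\rho_A/\prod_k(1+\rho_{\{k\}})$, which is proportional in $r$ to $\pi_A=p(r\mid z)$. ∎

### Proof of Theorem 1

Two adjacent colliders require a bidirected edge, so a collider path in a DAG has at most one interior vertex. The children of indicators are indicators. The colluding paths of a DAG are therefore exactly its self-censoring edges and colluders. Apply Theorem 2 with $\mathcal H=\mathcal G$. ∎
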